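# The RLT Hierarchy for Symmetric Multilinear Polynomials over Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reformulation-linearization technique (RLT) reaches the convex hull of the graph of a multilinear polynomial in $n$ variables at level $n$. We ask what the earlier levels achieve when the polynomial and the box are symmetric. For every symmetric multilinear polynomial of fixed degree $d\ge2$, the relative gap at level $t$ has exact order $1/t-1/n$. The constant in the lower bound does not depend on $d$, and the convex hull is never reached before level $n$. A single envelope can be reached much earlier. If the longest run of violated supermodularity inequalities has length $\omega$, then the first level that gives the concave envelope lies between $\omega+1$ and $O(d^2(\omega+1))$. In particular, the polymatroid inequalities of a symmetric supermodular polynomial appear by level $O(d^2)$, however many variables there are. The factor $d^2$ is best possible for $\omega\ge1$, and best possible up to a logarithm for $\omega=0$.

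**Keywords.** Convex hull, permutation invariance, reformulation-linearization technique, Sherali–Adams rank, supermodular functions

**AMS subject classification.** 90C23, 90C57, 41A17

## 1 Introduction

A symmetric multilinear polynomial (SMP) of degree $d$ is a function
$$m(x)=\sum_{i=0}^d c_i\,e_i(x),\qquad e_i(x)=\sum_{J\subseteq N,\ |J|=i}\ \prod_{j\in J}x_j,\qquad c_d\neq0,$$
where $N=\{1,\dots,n\}$. We assume $2\le d\le n$ and let $G$ be the graph of $m$ over the box $X=[\ell,u]^n$, with $\ell<u$. Let $x^k$ be the vertex of $X$ whose first $k$ entries are $u$ and whose other entries are $\ell$, and put $f(k)=m(x^k)$.

Level $t$ of the RLT [21] consists of the inequalities
$$\prod_{j\in K}(x_j-\ell)\prod_{j\in T\setminus K}(u-x_j)\ge0,\qquad K\subseteq T\subseteq N,\quad |T|=t,\tag{1}$$
with each nonlinear monomial replaced by a new variable. For $d\le t\le n$, add the linearization of $y=m(x)$ and let $R_t$ be the projection onto the $(x,y)$-space. Then $R_d\supseteq\dots\supseteq R_n=\operatorname{conv}G$.

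Xu, Adams and Gupte [23] showed that symmetry simplifies $\operatorname{conv}G$ considerably. It has an extended formulation of quadratic size, its nontrivial facets are permutations of core facets, and these are explicit when $m$ is supermodular. Kim, Tawarmalani and Richard [11] obtained compact formulations for more general permutation-invariant sets. The RLT enters [23] only at level $n$, where it has $2^n$ constraints.

A general-purpose method uses a low level. This raises a question that, to our knowledge, has not been asked: *how close is $R_t$ to $\operatorname{conv}G$, and at which level does each envelope of an SMP appear?*

### 1.1 Our Contributions

Let $\operatorname{cav}_t(x)$ and $\operatorname{vex}_t(x)$ be the largest and smallest $y$ with $(x,y)\in R_t$. For $t=n$ these are the envelopes $\operatorname{cav}$ and $\operatorname{vex}$ of $m$. Define the height of the hull and the gap at level $t$ by
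$$H=\max_X\,(\operatorname{cav}-\operatorname{vex}),\qquad \operatorname{gap}_t=\max_X\,\big[(\operatorname{cav}_t-\operatorname{cav})+(\operatorname{vex}-\operatorname{vex}_t)\big].$$
Our first result (Theorem 3.1) is that all SMPs of a given degree converge at the same rate:
$$\frac13\Big(\frac1t-\frac1n\Big)\le\frac{\operatorname{gap}_t}{H}\le Cd^2\Big(\frac1t-\frac1n\Big).$$
Here $C$ is an absolute constant. The lower bound holds for all $t\ge d$. The upper bound holds for $t\ge Cd^2$, and its factor $d^2$ cannot be improved. We also show that every inclusion $R_t\supseteq R_{t+1}$ is strict, for every SMP.

Our second result concerns one envelope at a time. Let $\operatorname{rank}(m)$ be the least $t\ge d$ with $\operatorname{cav}_t=\operatorname{cav}$. The convex envelope corresponds to $\operatorname{rank}(-m)$. By [23, Section 5], $m$ is supermodular if and only if
$$f(k-1)-2f(k)+f(k+1)\ge0,\qquad k=1,\dots,n-1.\tag{2}$$
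Let $\omega(m)$ be the largest number of consecutive indices at which (2) fails. We prove (Theorem 4.1) that
$$\omega(m)+1\le\operatorname{rank}(m)\le Cd^2\,(\omega(m)+1).$$
For fixed degree, the rank is therefore determined up to a constant factor by the sign pattern in (2). For a supermodular SMP, the concave envelope appears by level $O(d^2)$, while the convex envelope needs level $n$. The upper bound has the right order when $\omega\ge1$. When $\omega=0$, we show that the rank can exceed $d^2/(10\ln d)$, and we leave the logarithmic factor open.

#### 1.1.1 Related Results in Literature

Symmetric instances are a standard source of lower bounds for lift-and-project hierarchies [14, 15]. Those bounds are proved for selected instances, whereas ours hold for every SMP. For bilinear functions, the McCormick relaxation is compared with the convex hull in [2, 17]. Without symmetry the ratio of their widths can grow like $\sqrt n$ [2].

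The restriction of $R_t$ to the diagonal of the box is a form of the classical description of finite exchangeable sequences [4, 5]. The passage from one level to the next is degree elevation of a Bézier control polygon [7]. The work in our upper bounds lies in treating the points off the diagonal.

For dense problems, $O(\varepsilon^{-2})$ levels are known to give additive error $\varepsilon$ [24]; see also [8]. We use the rounding by conditioning of [1, 20, 24]. Analysing it with an exchangeable pair [22] reduces the number of levels to $O_d(\varepsilon^{-1})$ for SMPs, and gives the right rate up to $t=n$.

Level $t$ gives the concave envelope of a sum of supermodular functions of at most $t$ variables each. This follows from [16]; see also [13]. It does not imply our result, because a supermodular SMP of degree four can require summands with more than $n/2$ variables (Example A.2). We split the variables recursively and certify the cross term in the manner of Pólya's theorem [19]. The weighted polynomial inequalities that give the factor $d^2$ are of the kind studied in [18], and we prove the case we need.

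### 1.2 Organisation of the Paper

Section 2 sets up the levels of the RLT and compares them in weighted norms. Section 3 determines the gap. Section 4 bounds the rank of an envelope and examines the dependence on the degree. Section 5 lists open questions, and the Appendix contains two examples.

## 2 Preliminaries

Applying one affine map to every coordinate preserves symmetry, degree and the inequalities (1), so we take $X=[0,1]^n$. Adding a symmetric affine function to $m$ changes none of $H$, $\operatorname{gap}_t$, $\operatorname{rank}$ and $\omega$. We identify a function on $\{0,1\}^n$ with its multilinear extension. For a vertex $x$, $|x|$ is its number of ones and $x_T$ is its restriction to $T$. Constants implied by $O$, $\Omega$ and $\asymp$ are absolute unless a subscript is shown.

We use three classical inequalities.

- *Bernstein* [3]: a trigonometric polynomial $S$ of degree at most $q$ satisfies $\max|S'|\le q\max|S|$.
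- *Markov* [3]: a polynomial $P$ of degree at most $q$ satisfies $\max_I|P'|\le 2q^2|I|^{-1}\max_I|P|$ on any interval $I$.
- *Markov in $L^1$* [9]: for the same $P$, $\int_I|P'|=O(q^2|I|^{-1})\int_I|P|$.

We also use the Fejér kernel $K_q(\phi)=\big(\sin(q\phi/2)/(q\sin(\phi/2))\big)^2$. It is an even trigonometric polynomial of degree $q-1$ with $0\le K_q\le K_q(0)=1$.

### 2.1 Local Distributions and Control Polynomials

Let $\mathcal C_t$ be the cone of sums of nonnegative functions on the vertices, each depending on at most $t$ variables. A product in (1) is the indicator of one assignment to $T$, so these products generate $\mathcal C_t$. A feasible solution of level $t$ is therefore a linear functional $\mathcal E$ on multilinear polynomials of degree at most $t$, with $\mathcal E1=1$ and $\mathcal E\ge0$ on $\mathcal C_t$. Equivalently, it is a family of distributions $\mu_T$ on $\{0,1\}^T$, $|T|\le t$, with consistent marginals. Its projection is the point $(\mathcal Ex,\mathcal Em)\in R_t$.

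Write $m=\sum_{i=0}^d a_ie_i/\binom ni$. For $d\le t\le n$, define the real polynomials
$$f_t(z)=\sum_{i=0}^d a_i\binom zi\Big/\binom ti,\qquad F_t(\theta)=f_t(t\theta).$$
Then $f_n$ interpolates the values $f(k)$, and we write $f=f_n$ and $F=F_n$. If $T$ is a uniformly random $t$-subset of $N$, then
$$m(x)=\mathbb E_T\,f_t(|x_T|),\qquad x\in\{0,1\}^n.\tag{3}$$
Moreover,
$$f_{t+1}(z)=\frac{z}{t+1}f_t(z-1)+\frac{t+1-z}{t+1}f_t(z).\tag{4}$$
Both identities are checked one $i$ at a time. Note also that $f_t(0)=f(0)$ and $f_t(t)=f(n)$.

### 2.2 Comparison of Levels

The *angle* of a point $z$ in an interval $[a,b]$ is the $\phi\in[0,\pi]$ with $z=a+(b-a)\sin^2(\phi/2)$. With $d$ fixed, call a positive function $W$ on $[a,b]$ *$A$-regular* if
$$W(z')\le A\,(1+d|\phi-\phi'|)^4\,W(z)$$
for all $z,z'$ with angles $\phi,\phi'$.

**Lemma 2.1.** For every $A\ge1$ there is $B=B(A)\ge1$ with the following property. Let $W$ be $A$-regular on $[0,1]$, and let $\|P\|=\sup|P|/W$. Every polynomial $P$ of degree at most $d$ satisfies
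$$\|P'\|\le Bd^2\|P\|,\qquad\|\theta(1-\theta)P''\|\le Bd^2\|P\|.\tag{5}$$
Moreover, for any coefficients $a_0,\dots,a_d$ and $4Bd^2\le t\le n$,
$$\|F_t-F\|\le4Bd^2\Big(\frac1t-\frac1n\Big)\|F\|.\tag{6}$$

*Proof.* Regard $W$ as an even $2\pi$-periodic function of the angle. Let $S$ be a trigonometric polynomial of degree at most $d$ with $|S|\le W$. For $|\psi|\le\pi$ we have $K_d(\psi)^2\le\min\{1,\pi/(d|\psi|)\}^4$. Hence $\psi\mapsto S(\phi+\psi)K_d(\psi)^2$ is bounded by $A(1+\pi)^4W(\phi)$, and it has degree at most $3d$. Bernstein's inequality at $\psi=0$ gives $|S'|=O_A(d)W$. Repeating the argument gives $|S''|=O_A(d^2)W$.

Now let $\|P\|=1$ and $S(\phi)=P(\theta)$, where $\theta=\sin^2(\phi/2)$. Then
$$S'=\tfrac12\sin\phi\;P',\qquad S''=\theta(1-\theta)P''+(\tfrac12-\theta)P'.\tag{7}$$
The first identity gives $|P'|=O_A(d^2)W$ for $1/d\le\phi\le\pi-1/d$. For $\phi<1/d$, the equality $S'(0)=0$ and regularity give $|S'(\phi)|=O_A(d^2\phi)W(\phi)$, so the same bound holds. The other end is symmetric. The second identity in (7) completes the proof of (5).

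For $t\le s<n$, equation (4) reads
$$F_{s+1}(\theta)=\theta F_s\Big(\theta-\frac{1-\theta}s\Big)+(1-\theta)F_s\Big(\theta+\frac\theta s\Big).$$
Taylor's formula gives
$$F_{s+1}-F_s=\sum_{r\ge2}\frac{\theta(\theta-1)^r+(1-\theta)\theta^r}{r!\,s^r}\,F_s^{(r)}.\tag{8}$$
Each numerator is at most $\theta(1-\theta)$ in absolute value. By (5), $\|\theta(1-\theta)F_s^{(r)}\|\le(Bd^2)^{r-1}\|F_s\|$. Hence $\|F_{s+1}-F_s\|\le Bd^2s^{-2}\|F_s\|$.

Let $M=\max_{t\le s\le n}\|F_s\|$. Summing, we get $\|F_s-F\|\le2Bd^2(1/t-1/n)M\le M/2$ for $t\le s\le n$. Thus $M\le2\|F\|$, and (6) follows. ∎

**Corollary 2.2.** Let $Q$ be a polynomial in two variables, of degree at most $d$ in each. Suppose $Q$ is positive on $[0,n_1]\times[0,n_2]$ and $A$-regular in each variable when the other is fixed. Then the function $Q(|x'|,|x''|)$ on $\{0,1\}^{n_1}\times\{0,1\}^{n_2}$ belongs to $\mathcal C_t$ for some $t=O_A(d^2)$.

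*Proof.* Rescale both variables to $[0,1]$ and put $t_i=\min\{n_i,\lceil12Bd^2\rceil\}$. Let $\Pi_i$ be the linear map $F_{n_i}\mapsto F_{t_i}$ applied in variable $i$, with $\Pi_i$ the identity if $t_i=n_i$. By (6), $\Pi_i-\mathrm{id}$ has operator norm at most $1/3$ for the norm $\sup|\cdot|/Q$. Hence $|\Pi_1\Pi_2Q-Q|\le\frac79Q$, so $\Pi_1\Pi_2Q$ is positive. Applying (3) in each group of variables expresses $Q(|x'|,|x''|)$ as an average of positive functions of $t_1+t_2$ variables. ∎

## 3 The Gap at Each Level

Put $\eta_t=1/t-1/n$.

**Theorem 3.1.** There is an absolute constant $C$ such that the following hold for every SMP and $d\le t\le n$.

1. $\operatorname{gap}_t\ge\dfrac{n-t}{2t(n+1)}\,H\ge\dfrac13\,\eta_tH$.
2. If $t\ge Cd^2$, then $\operatorname{gap}_t\le Cd^2\eta_tH$.
3. For all $t$, $\operatorname{gap}_t=O_d(\eta_tH)$.

In the proof we normalise $f(0)=f(n)=0$.

### 3.1 Proof of the Lower Bound

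Let $D_t=\{(\theta,y):(\theta\mathbf 1,y)\in R_t\}$ be the section of $R_t$ over the diagonal of the box.

**Lemma 3.2.** $D_t=\operatorname{conv}\{(j/t,f_t(j)):j=0,\dots,t\}$.

*Proof.* Take a solution that projects to $(\theta\mathbf 1,y)$. Draw a uniform $t$-subset $T$, then $x_T$ from $\mu_T$, and put $J=|x_T|$. Then $\mathbb EJ/t=\theta$, and $\mathbb Ef_t(J)=y$ by (3).

Conversely, fix $j$. For each $t$-subset $T$, let $\mu_T$ be uniform on the assignments with $j$ ones. These distributions have consistent marginals, and they give the point $(j/t,f_t(j))$. ∎

Let $A_t^+$ and $A_t^-$ be the areas of the parts of $D_t$ above and below the line $y=0$.

**Proposition 3.3.** Both $\frac t{t+1}A_t^+$ and $\frac t{t+1}A_t^-$ are nonincreasing in $t$.

*Proof.* It suffices to treat $A_t^+$. Let $U_j$ be the height of the upper boundary of $D_t$ at $j/t$. This sequence is concave and vanishes at both ends, and $A_t^+=\frac1t\sum_jU_j$. Define
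$$V_k=\frac k{t+1}U_{k-1}+\frac{t+1-k}{t+1}U_k,\qquad k=0,\dots,t+1,$$
omitting terms with coefficient zero. With $\Delta^2$ denoting the central second difference,
$$(t+1)\,\Delta^2V_k=(k-1)\,\Delta^2U_{k-1}+(t-k)\,\Delta^2U_k\le0,\qquad k=1,\dots,t.$$
So $V$ is concave, and $V_k\ge f_{t+1}(k)$ by (4). By Lemma 3.2, $V$ dominates the upper boundary of $D_{t+1}$. Therefore
$$A_{t+1}^+\le\frac1{t+1}\sum_kV_k=\frac{t+2}{(t+1)^2}\sum_jU_j=\frac{t(t+2)}{(t+1)^2}A_t^+.\qquad∎$$

*Proof of Theorem 3.1(1).* The function $\operatorname{cav}-\operatorname{vex}$ is concave and symmetric, so it attains its maximum $H$ on the diagonal. Hence $D_n$ has area at least $H/2$. By Proposition 3.3,
$$\operatorname{gap}_t\ge\operatorname{area}D_t-\operatorname{area}D_n\ge\Big(\frac{1+1/t}{1+1/n}-1\Big)\frac H2=\frac{n-t}{2t(n+1)}H.\qquad∎$$

**Corollary 3.4.**

1. For every SMP, $R_d\supsetneq R_{d+1}\supsetneq\dots\supsetneq R_n=\operatorname{conv}G$.
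2. Let $0\le a<k<b\le n$ be integers. If $(k,f(k))$ lies strictly above the chord from $(a,f(a))$ to $(b,f(b))$, then $\operatorname{rank}(m)\ge b-a$.

*Proof.* (1) Since $m$ is not affine, $D_n$ has positive area. By Proposition 3.3 the areas of the $D_t$ decrease strictly.

(2) Let $d\le t<b-a$. Fix $a$ variables at $1$ and $n-b$ variables at $0$. The restriction of $m$ is an SMP in $b-a$ variables. After normalisation it has $A_{b-a}^+>0$, and hence $A_t^+>A_{b-a}^+$. So some solution of level $t$ exceeds its concave envelope. Extend this solution by the fixed values. It then exceeds $\operatorname{cav}$, because the restriction of $\operatorname{cav}$ to a face of $X$ is the envelope of the restriction of $m$. ∎

### 3.2 Proof of the Upper Bound

We round a solution of level $t$ to a random vertex. The following estimate controls the variance, also near the ends of $[0,1]$.

**Lemma 3.5.** Let $1\le r\le s$, and let $\xi_1,\dots,\xi_{s+r}$ be exchangeable binary random variables. Let $Z$ be the mean of the first $s$ and $Z_r$ the mean of the last $r$. With $\sigma(\theta)=\theta(1-\theta)+1/s$,
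$$\mathbb E\,\frac{(Z_r-Z)^2}{\sigma(Z)}\le\frac{60}r.$$

*Proof.* Put $J=sZ$. Then $1/\sigma(Z)\le2s/(J+1)+2s/(s-J+1)$. Complementing the variables exchanges the two terms, so it suffices to show that $\mathbb E\big[\frac{s+1}{J+1}(Z_r-Z)^2\big]\le15/r$.

Condition on the total number $k$ of ones, and put $\alpha=(k+1)/(s+r+1)\ge1/(3s)$. Place $k+1$ ones uniformly at random in $s+r+1$ positions, and let $J'$ count those in the first $s+1$ positions. The formula for hypergeometric probabilities gives
$$\frac{s+1}{j+1}\,\mathbb P(J=j)=\frac1\alpha\,\mathbb P(J'=j+1).$$
The expectation is therefore at most
$$\frac1\alpha\,\mathbb E\Big(\frac{k+1-J'}r-\frac{J'-1}s\Big)^2.$$
The variables $(k+1-J')/r$ and $J'/(s+1)$ both have mean $\alpha$ and variance at most $\alpha/r$. The second differs from $(J'-1)/s$ by at most $1/s$. So the last display is at most $\frac3\alpha(2\alpha/r+1/s^2)\le15/r$. ∎

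*Proof of Theorem 3.1(2).* Assume $t<n$. Put $b=\min\{n-t,\lfloor t/2\rfloor\}$, $s=t-b$ and $\gamma=(n-s)/n$. Then $s\ge t/2$ and $b\le n-s\le2(n-t)$. Considering the two possible values of $b$, we obtain
$$\eta_s=\gamma/s\le4\eta_t,\qquad\gamma^2/b\le6\eta_t.\tag{9}$$

Both $(k/n,0)$ and $(k/n,f(k))$ lie in $D_n$, so $|f(k)|\le H$ for $k=0,\dots,n$. As $n\ge2d^2$, Markov's inequality gives $|F|\le2H$ on $[0,1]$. For $C$ large, Lemma 2.1 with $W=1$ then gives
$$|F_s-F|=O(d^2\eta_tH),\qquad\sigma\,|F''|\le\Gamma\ \text{ for some }\Gamma=O(d^2H).\tag{10}$$

*Rounding.* Let $(\bar x,\bar y)\in R_t$ be the projection of a solution $\{\mu_T\}$. Draw a uniformly random sequence of distinct indices $i_1,\dots,i_t$, and draw their values $\xi_1,\dots,\xi_t$ from $\mu_{\{i_1,\dots,i_t\}}$. These values are exchangeable. Let $Z$ be the mean of the first $s$, and $Z_r$ the mean of the next $r$. By (3), $\bar y=\mathbb EF_s(Z)$.

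Let $T=\{i_1,\dots,i_s\}$, and let $\mathcal F$ denote these $s$ indices together with their values. For $j\notin T$, let $p_j$ be the probability under $\mu_{T\cup\{j\}}$ that $x_j=1$, given the values on $T$. Define a random vertex $\hat x$ by keeping the values on $T$ and setting each other coordinate to $1$ independently with probability $p_j$. Consistency gives $\mathbb E\hat x=\bar x$. Hence, with $\hat Z=|\hat x|/n$,
$$(\bar x,\mathbb EF(\hat Z))\in\operatorname{conv}G.$$
In view of (10), it remains to prove that $|\mathbb EF(\hat Z)-\mathbb EF(Z)|=O(\Gamma\eta_t)$. We expand $F$ around $Z$.

*Second-order term.* Let $\bar p$ be the mean of the $p_j$. By consistency, $\bar p=\mathbb E[\xi_a\mid\mathcal F]$ for every $a>s$. Therefore
$$\mathbb E[(\hat Z-Z)^2\mid\mathcal F]\le\gamma^2\Big((\bar p-Z)^2+\frac{\bar p(1-\bar p)}{n-s}\Big)\le\gamma^2\,\mathbb E\Big[(Z_b-Z)^2+\frac{(Z_1-Z)^2}b\,\Big|\,\mathcal F\Big].$$
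Since $\sigma$ is concave and positive, $|\hat Z-\theta|/\sigma(\theta)\le|\hat Z-Z|/\sigma(Z)$ for $\theta$ between $Z$ and $\hat Z$; this device is standard [6]. The integral form of Taylor's remainder is thus at most $\Gamma(\hat Z-Z)^2/\sigma(Z)$ in absolute value. By Lemma 3.5, the expectation of this bound is at most $120\,\Gamma\gamma^2/b$.

*First-order term.* Exchanging $\xi_1$ and $\xi_{s+1}$ turns $Z$ into $Z^*=Z+(\xi_{s+1}-\xi_1)/s$. Hence
$$\mathbb E\big[F'(Z)(\hat Z-Z)\big]=\gamma\,\mathbb E\big[F'(Z)(\xi_{s+1}-\xi_1)\big]=\frac\gamma2\,\mathbb E\big[(F'(Z)-F'(Z^*))(\xi_{s+1}-\xi_1)\big].$$
Between $Z$ and $Z^*$ we have $\sigma\ge\sigma(Z)/2$, because $\sigma$ is $1$-Lipschitz and at least $1/s$. The absolute value of the last expression is therefore at most
$$\frac{\Gamma\gamma}s\,\mathbb E\,\frac{(\xi_{s+1}-\xi_1)^2}{\sigma(Z)}=\frac{\Gamma\gamma}s\,\mathbb E\,\frac{(Z_1-Z)^2+Z(1-Z)}{\sigma(Z)}\le\frac{61\,\Gamma\gamma}s.$$
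By (9), both terms are $O(\Gamma\eta_t)$. ∎

*Proof of Theorem 3.1(3).* It remains to treat $t<\min\{n,Cd^2\}$, where $\eta_t\ge1/(t(t+1))=\Omega_d(1)$. We have $|F|\le H$ at $d+1$ grid points whose mutual distances are at least $1/(2d)$. By interpolation, the coefficients of $F$ are $O_d(H)$. Since $a_i/\binom ni$ is the $i$th forward difference of $f$ at $0$, we get $|a_i|\le\max_{[0,1]}|F^{(i)}|/i!=O_d(H)$. By (3), every point of $R_t$ has $|y|\le\sum_i|a_i|=O_d(H)$. ∎

**Remark 3.6.** The factor $d^2$ in part (2) is needed. Fix $d$ divisible by $4$, let $F(\theta)=\cos d\phi$, and take $n=2t$ with $t$ even. Summing (8) and using (6) gives
$$F_t=F-\tfrac12\eta_t\,\theta(1-\theta)F''+O_d(t^{-2}).$$
By (7), $F_t(1/2)=1+\frac12d^2\eta_t+O_d(t^{-2})$, while $\operatorname{cav}\le1$ and $H\le2$. Lemma 3.2 gives $\operatorname{gap}_t\ge(\frac14-o(1))\,d^2\eta_tH$ as $t\to\infty$.

## 4 Exactness for One Envelope

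By Corollary 3.4, at least one envelope needs level $n$. The other can behave very differently.

**Theorem 4.1.** There is an absolute constant $C$ such that every SMP satisfies
$$\omega(m)+1\le\operatorname{rank}(m)\le Cd^2(\omega(m)+1).$$

We first note a consequence for polynomials that are not themselves symmetric.

**Corollary 4.2.** Let $p$ be a sum of supermodular SMPs of degree at most $d$, each in an arbitrary subset of the $n$ variables. Then level $\min\{n,\lceil Cd^2\rceil\}$ of the RLT gives the concave envelope of $p$.

*Proof.* The concave envelope of a supermodular function is its Lovász extension [16], which is additive in the function. Restrict a solution of the RLT to the variables of each summand and apply Theorem 4.1 with $\omega=0$. ∎

### 4.1 Splitting the Variables

For an integer $0<c<n$, write a vertex as $x=(x',x'')$, where $x'$ has $c$ entries. Let $v=c-|x'|$ and $w=|x''|$. Then
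$$m(x)=f(|x'|)+f(c+|x''|)-f(c)-\chi(v,w),\tag{11}$$
where
$$\chi(v,w)=f(c-v)+f(c+w)-f(c)-f(c-v+w).$$
We choose $c$ where a weighted curvature of $f$ is largest. This makes the cross term $\chi$ easy to certify.

**Proposition 4.3.** There is an absolute constant $C_1\ge1$ with the following property. If $n\ge C_1d^2(\omega(m)+3)$, then there is an integer $0<c<n$ such that

1. $\chi(c-|x'|,|x''|)\in\mathcal C_t$ for every $t\ge C_1d^2$;
2. the polynomial $(f(z)-f(c))/(z-c)$ is nondecreasing on $[0,n]$.

*Proof.* Put $\nu=\omega(m)+3$ and $\varepsilon=d\sqrt{\nu/n}$. Taking $C_1$ large makes $\varepsilon$ as small as we need. Let $\phi$ be the angle of $z\in[0,n]$, and put
$$r(z)=\frac{\mathrm dz}{\mathrm d\phi}=\sqrt{z(n-z)}=\frac n2\sin\phi,\qquad S(\phi)=f'(z).$$
Then $S$ is a nonconstant even trigonometric polynomial of degree less than $d$, and $S'=rf''$. Multiply $m$ by a positive constant so that $\max|S'|=d$. By Bernstein's inequality,
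$$|S^{(j)}|\le d^j\quad(j\ge1),\qquad|f''|\le d/r.\tag{12}$$

We shall use the identity
$$z'-z=n\sin\frac{\phi'+\phi}2\,\sin\frac{\phi'-\phi}2\tag{13}$$
and its consequence
$$|\phi'-\phi|\le\pi\sqrt{|z'-z|/n}.\tag{14}$$
Inequality (14) also holds for complex $z'$, with a suitable solution $\phi'$ of $z'=n\sin^2(\phi'/2)$. Indeed, one of the sines in (13) has modulus at most $\sqrt{|z'-z|/n}$. We may replace $\phi'$ by $\pm\phi'+2\pi j$, and $|\sin\zeta|\ge\frac2\pi|\zeta|$ when $|\operatorname{Re}\zeta|\le\pi/2$.

*Step 1: the negative part of $f''$ is small.* Call a maximal subinterval of $(0,n)$ on which $f''<0$ a *dip*. Every dip has length at most $\nu$. Otherwise its closure would contain $\omega(m)+3$ consecutive integers, and (2) would fail at $\omega(m)+1$ consecutive indices.

Consider a dip of angular length $\delta$. The function $S'$ vanishes at both of its ends, since $S'(0)=S'(\pi)=0$. By (12), the integral of $|f''|$ over the dip is at most $d^3\delta^3/12$.

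By (14), $\delta\le\pi\sqrt{\nu/n}$. For any angle $\psi$ in the dip, concavity shows that the sine of the middle angle is at least $\frac12\sin\psi$. So (13) also gives $\delta\le2\pi\nu/(n\sin\psi)$. Summing over the dips,
$$\int_0^n\max\{-f'',0\}\,\mathrm dz\le\frac{d^3}{12}\int_0^\pi\min\Big\{\frac{\pi^2\nu}n,\ \frac{4\pi^2\nu^2}{n^2\sin^2\psi}\Big\}\,\mathrm d\psi=O(\varepsilon^3).\tag{15}$$

*Step 2: the choice of $c$.* Take $\phi_0\in[0,\pi]$ with $|S'(\phi_0)|=d$. By (12), $1/d\le\phi_0\le\pi-1/d$, and $|S'|\ge d/2$ on the arc $|\phi-\phi_0|\le1/(2d)$. By (15), $S'$ is positive on this arc. Concavity of the sine shows that $r$ varies on the arc by a factor of at most $3$.

By (14), some integer $c$ has angle within $1/(4d)$ of $\phi_0$. Put $\rho=r(c)/d$. The arc covers the interval $[c-\rho/12,\,c+\rho/12]$, and
$$\rho\ge\frac n{5d^2},\qquad\frac1{6\rho}\le f''(z)\le\frac3\rho\quad\text{for }|z-c|\le\frac\rho{12}.\tag{16}$$
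In particular $2\le c\le n-2$. Combining (15) and (16),
$$f'(z')-f'(z)\ge\frac1{72}-O(\varepsilon^3)\ge\frac1{100}\quad\text{if }0\le z\le c\le z'\le n\text{ and }z'-z\ge\frac\rho{12}.\tag{17}$$

*Step 3: proof of (1).* The polynomial $\chi$ vanishes when $v=0$ or $w=0$, so $\chi=vw\,Q(v,w)$ for a polynomial $Q$. We show that $Q$ is positive and $O(1)$-regular in each variable on $[1,c]\times[1,n-c]$.

Put $\lambda=\max\{v,w\}$ and $Y=\lambda Q=\chi/\min\{v,w\}$. Then
$$Y=\begin{cases}\displaystyle\int_0^1\big[f'(c+\tau w)-f'(c+\tau w-v)\big]\,\mathrm d\tau,&w\le v,\\[2ex] \displaystyle\int_0^1\big[f'(c-\tau v+w)-f'(c-\tau v)\big]\,\mathrm d\tau,&v\le w.\end{cases}\tag{18}$$
Each integrand is the increment of $f'$ over an interval of length $\lambda$ that contains $c$. If $\lambda\le\rho/12$, then (16) gives $Q\asymp1/\rho$ and $0<Y\le1/4$. Otherwise (17) gives $Y\ge1/100$. In both cases
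$$Q\asymp\frac{1+Y}{\rho+\lambda}.\tag{19}$$

Every argument of $f'$ in (18) has the form $z=c-\alpha v+\alpha'w$ with $\alpha,\alpha'\in[0,1]$. Here $z\ge c-v$ and $n-z\ge\alpha v$, so (12) gives $\alpha|f''(z)|\le d/\sqrt{v(c-v)}$. Hence
$$|\partial Y/\partial v|\le2d/\sqrt{v(c-v)}\qquad(v\ne w).$$
The derivative of $v$ with respect to its angle in $[1,c]$ is $\sqrt{(v-1)(c-v)}$. So $Y$ is $2d$-Lipschitz in this angle.

Now change $v$ to a value $\tilde v$ at angular distance $\delta$, keeping $w$ fixed. We have just shown that $1+\tilde Y\le(1+2d\delta)(1+Y)$. Also $\sqrt{v-1}\le\sqrt{\tilde v-1}+\sqrt n\,\delta/2$, which with (16) gives $v\le2\tilde v+3\rho(d\delta)^2$. Therefore $\rho+\lambda\le3(1+d\delta)^2(\rho+\tilde\lambda)$. By (19), $Q$ is $O(1)$-regular in $v$. The argument for $w$ is the same, using $z\ge\alpha'w$ and $n-z\ge n-c-w$.

At a vertex, let $v_i$ count the zeros of $x'$ outside position $i$, and let $w_j$ count the ones of $x''$ outside position $j$. Then
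$$\chi(v,w)=\sum_{i\le c<j}(1-x_i)\,x_j\,Q(1+v_i,1+w_j).$$
Complementing variables preserves the cones $\mathcal C_t$. By Corollary 2.2, every summand lies in $\mathcal C_t$ for some $t=O(d^2)$.

*Step 4: proof of (2).* Let $I$ be the interval between $c$ and a point $z_1\ne c$ of $[0,n]$, and let $g(z)=|z-c|f''(z)$ on $I$. The derivative of $(f(z)-f(c))/(z-c)$ at $z_1$ equals $|I|^{-2}\int_Ig$. This is positive by (16) if $|I|\le\rho/12$. So assume $|I|>\rho/12$. Then (16) gives
$$\kappa:=d\sqrt{|I|/n}\ge\frac18,\qquad\int_I|g|=\Omega(\rho)=\Omega(n/d^2).\tag{20}$$

We claim that
$$\int_I|g'|=O(d^2/n)\int_I|g|.\tag{21}$$
For complex $\zeta$ with $|\zeta-c|\le2|I|$, the Taylor series of $S$, together with (12) and (14), gives $|f'(\zeta)-f'(c)|\le e^{5\kappa}$. By Cauchy's estimate,
$$f'(z)-f'(c)=\sum_{j\ge1}b_j(z-c)^j,\qquad|b_j|\le e^{5\kappa}(2|I|)^{-j}.$$
On $I$ we have $g=\pm\sum_jjb_j(z-c)^j$. Truncating this sum at a degree $q=O(\kappa)$, we can write $g=P+E$ with $\deg P\le q$, $|E|\le e^{-\kappa}$ and $|E'|\le e^{-\kappa}/|I|$ on $I$. Then
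$$\int_I|E|\le\frac n{d^2}\,\kappa^2e^{-\kappa}\le\frac n{d^2},\qquad\int_I|E'|\le1.$$
Since $q^2/|I|=O(d^2/n)$, Markov's inequality in $L^1$, applied to $P$, gives
$$\int_I|g'|\le O(d^2/n)\Big(\int_I|g|+\frac n{d^2}\Big)+1.$$
With (20), this proves (21).

Each component of $\{g<0\}$ has length at most $\nu$, and $g$ vanishes at its end nearer to $c$. Hence
$$\int_I\max\{-g,0\}\le\nu\int_I|g'|=O(\varepsilon^2)\int_I|g|.$$
For small $\varepsilon$ it follows that $\int_Ig>0$. ∎

### 4.2 Proof of the Rank Bounds

As in [23, Section 2.2], a core inequality for the concave envelope has the form $y\le\beta_0+\beta^\top x$ with $\beta_1\le\dots\le\beta_n$. The values $L_k=\beta_0+\beta^\top x^k$ form a convex sequence, and every convex sequence arises in this way. Since $\beta_0+\beta^\top x\ge L_{|x|}$ at every vertex, the inequality is valid if and only if $L_k\ge f(k)$ for all $k$. We call such a convex sequence a *convex majorant* of $f$.

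**Lemma 4.4.** Let $t\ge C_1d^2(\omega(m)+3)$. For every convex majorant $L$ of $f$, there is an affine function $\Lambda$ such that $\Lambda-m\in\mathcal C_t$ and $\Lambda(x^k)\le L_k$ for $k=0,\dots,n$.

*Proof.* We use induction on $n$, with $t$ fixed. If $n\le t$, take the right side of the core inequality of $L$. This works for every symmetric function, whatever its degree.

Let $n>t$, and take $c$ from Proposition 4.3. Replace $L_c$ by $f(c)$ and pass to the lower convex hull. We check that the new sequence still majorizes $f$. A segment between two unchanged points lies on or above the old sequence, by convexity. A segment from $(c,f(c))$ to $(k,L_k)$ lies on or above the chord of $f$ between $c$ and $k$. That chord lies on or above $f$ by Proposition 4.3(2). We may therefore assume that $L_c=f(c)$.

The functions $f(|x'|)$ and $f(c+|x''|)$ have fewer variables than $m$ and no longer runs of violations of (2). Each has at most $t$ variables or has degree $d$. Apply the induction hypothesis to them, with the majorants $(L_0,\dots,L_c)$ and $(L_c,\dots,L_n)$, to obtain $\Lambda_1(x')$ and $\Lambda_2(x'')$.

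Put $\Lambda=\Lambda_1+\Lambda_2-f(c)$. Then $\Lambda(x^k)\le L_k+L_c-f(c)=L_k$. By (11),
$$\Lambda-m=\big(\Lambda_1-f(|x'|)\big)+\big(\Lambda_2-f(c+|x''|)\big)+\chi,$$
and all three terms belong to $\mathcal C_t$. ∎

*Proof of Theorem 4.1.* A run of $\omega\ge1$ violations of (2) makes the sequence $f(k)$ strictly concave on an interval of length $\omega+1$. So the lower bound follows from Corollary 3.4(2). It is trivial for $\omega=0$.

For the upper bound, put $t=\lceil C_1d^2(\omega(m)+3)\rceil$. There is nothing to prove if $t\ge n$. Otherwise let $\bar x\in X$. By symmetry we may assume $\bar x_1\ge\dots\ge\bar x_n$, so that $\bar x=\sum_k\lambda_kx^k$ is a convex combination of the points $x^k$.

Choose a valid inequality $y\le\beta_0+\beta^\top x$ whose right side equals $\operatorname{cav}(\bar x)$ at $\bar x$. Sorting $\beta$ into nondecreasing order preserves validity and does not increase its value at $\bar x$. This gives a convex majorant $L$ with $\sum_k\lambda_kL_k\le\operatorname{cav}(\bar x)$.

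Take $\Lambda$ from Lemma 4.4. Every solution of level $t$ is nonnegative on $\Lambda-m$, so
$$\operatorname{cav}_t(\bar x)\le\Lambda(\bar x)=\sum_k\lambda_k\Lambda(x^k)\le\operatorname{cav}(\bar x).\qquad∎$$

### 4.3 Dependence on the Degree

**Proposition 4.5.**

1. For all $d\ge12$ and $\omega\ge1$, there is an SMP of degree at most $d$ with $\omega(m)\le\omega$ and $\operatorname{rank}(m)=\lfloor q^2\omega/6\rfloor$, where $q=\lfloor d/3\rfloor$.
2. For all $d\ge3$ and all sufficiently large $n$, there is a supermodular SMP of degree $d$ with $\operatorname{rank}(m)>d^2/(10\ln d)$.

*Proof.* (1) Put $n=\lfloor q^2\omega/6\rfloor\ge2\omega$ and $\gamma=n/(q^2\omega)\le1/6$. Regard $K=K_q$ as a polynomial of degree $q-1$ in $j=n\sin^2(\phi/2)$. Then $0\le K(j)\le\gamma\omega/j$ for $0<j\le n$, and $K(j)\ge4/\pi^2$ for $0\le j\le\gamma\omega$. Choose $f$ of degree $3q$ with
$$f(j)-2f(j+1)+f(j+2)=h_j:=(j-\omega)K(j)^3,\qquad j=0,\dots,n-2.$$
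Only terms with $j<\omega$ can be negative, so $\omega(m)\le\omega$.

The positive terms sum to at most $\sum_{j>\omega}(\gamma\omega)^3/j^2\le\gamma\omega^2/36$. The terms with $j\le\gamma\omega$ sum to at most
$$-\gamma\omega\cdot\tfrac56\,\omega\,(4/\pi^2)^3<-\gamma\omega^2/20.$$
Hence
$$f(n)-f(0)-n\big(f(1)-f(0)\big)=\sum_j(n-1-j)h_j\le(n-\omega)\sum_jh_j<0.$$
So $(1,f(1))$ lies strictly above the chord over $[0,n]$, and Corollary 3.4(2) gives $\operatorname{rank}(m)=n$.

(2) We use the Hahn polynomials with both parameters zero,
$$h_t(j)=\sum_{i=0}^d(-1)^i\binom di\binom{d+i}i\binom ji\Big/\binom ti,\qquad t\ge d.$$
Their norm [12, Section 9.5] is given by
$$\frac1{t+1}\sum_{j=0}^th_t(j)^2=\frac1{2d+1}\prod_{i=1}^d\frac{t+1+i}{t+1-i}\ge\frac{e^{d(d+1)/(t+1)}}{2d+1}.\tag{22}$$
Choose the coefficients $a_i$, independently of $n$, so that
$$f_t(j)=\pm h_t(j)-d^4\,\frac{j(t-j)}{t(t-1)}\qquad\text{for all }t\ge d.$$

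As $n\to\infty$, $F_n$ converges coefficientwise to $\pm P_d(1-2\theta)-d^4\theta(1-\theta)$, where $P_d$ is the Legendre polynomial. On $[0,1]$, the second derivative of this limit is at least
$$2d^4-4P_d''(1)=2d^4-\tfrac12(d-1)d(d+1)(d+2)>0.$$
So $m$ is supermodular for large $n$, with either sign. As $|f(0)|=|f(n)|=1$, convexity of $f$ gives $\operatorname{cav}\le1$.

Let $t=\lfloor d^2/(10\ln d)\rfloor$. If $t<d$, the claim follows from $\operatorname{rank}(m)\ge d$. Otherwise the right side of (22) is at least $d^{10}/(2d+1)\ge d^8$. So for some $j$ and one choice of sign, $f_t(j)\ge d^4-d^4/2>1$. By Lemma 3.2, $\operatorname{cav}_t\neq\operatorname{cav}$. ∎

## 5 Summary and Open Questions

Although the convex hull of an SMP has a compact extended formulation, the RLT never reaches it before level $n$. For fixed degree, the relative gap at level $t$ has order $1/t-1/n$ for every SMP. The level at which a single envelope appears is determined, within a factor $O(d^2)$, by the longest run of violated supermodularity inequalities. We have not tried to optimize the absolute constants.

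The largest rank of a supermodular SMP of degree $d$ lies between $d^2/(10\ln d)$ and $O(d^2)$, and we have not determined its exact order. We also do not know whether symmetry can be dropped from Corollary 4.2: does a level depending only on the degree give the concave envelope of every supermodular multilinear polynomial? Finally, semidefinite hierarchies also need many levels on some symmetric instances [10, 14]. It would be interesting to have a counterpart of Theorem 3.1 for them that holds for every SMP.

## Appendix A: Illustrative Examples

**Example A.1.** Let $n=3$ and $m=e_2-e_1$ over $[0,1]^3$. The values of $f_3$ are $(0,-1,-1,0)$, and those of $f_2$ are $(0,-\frac32,0)$. Thus $D_3$ is a trapezoid of area $2/3$ and $D_2$ is a triangle of area $3/4$, so Proposition 3.3 holds with equality. At the centre of the box, level $2$ allows $y=-\frac32$, while the convex envelope equals $-1$.

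**Example A.2.** Let $n\ge4$ be even, and let $f(k)=(k-n/2)^4-(k-n/2)^2$. The second difference at $k$ is $12(k-n/2)^2$, so $m$ is a supermodular SMP of degree four. By Theorem 4.1, its concave envelope appears at a level bounded by an absolute constant.

This cannot be explained by a decomposition into small supermodular functions. Suppose $m$ is a sum of supermodular functions of at most $t$ variables each. Taking the mixed difference in $x_1$ and $x_2$ shows that
$$12\,(x_3+\dots+x_n+1-n/2)^2\in\mathcal C_{t-2}.$$
This nonzero function vanishes whenever exactly half of $x_3,\dots,x_n$ equal $1$. Every product of at most $n/2-1$ bound factors in distinct variables is positive at some such vertex. Hence $t\ge n/2+2$.
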